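\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{H\arabic{assumption}}
\newtheorem*{assumptionS}{Assumption S}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dP}{\delta_P}
\newcommand{\sd}{\,\triangle\,}
\newcommand{\Risk}{\mathcal{R}}
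\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Dimension-free rates and exact efficiency\\ in conformal robust set estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the accuracy of the full conformal region based on the half-mass
radius as an estimator of the population central set. Cholaquidis, Joly and
Moreno proved in $\R^d$ that the probability of the symmetric difference is
$O((d\log n/n)^{1/2})$. Under the same assumptions we obtain $O(n^{-1/2})$,
with sub-Gaussian tails, in every separable metric space. If an adversary
replaces a fraction $\eta$ of the sample, the bound becomes
$O(n^{-1/2}+\eta)$. For Gaussian laws the risk is at most an absolute constant
times $n^{-1/2}$, whatever the dimension and the covariance. Over margin
classes we find the minimax risk, jointly in the sample size, the level, the
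margin constant and the contamination, and show that the conformal region
attains it. For regular densities on $\R^d$ we derive the limit law of the
error and the exact constant in front of $n^{-1/2}$, and we prove that no
estimator has a smaller constant in the local minimax sense.
\end{abstract}

\section{Introduction}

Conformal prediction turns any symmetric score into a region that contains a
future observation with probability at least $1-\alpha$ \citep{vovk}. This
guarantee says nothing about the location or the shape of the region. To
describe them one identifies a population set that the region estimates, and
measures the error. For density-based scores the target is a highest-density
set, and optimal rates have been studied in \citep{lrw,ohn}.

Scores built from distances need no density and make sense in any metric space
\citep{zhou,lugosi,qiu}. Cholaquidis, Joly and Moreno \citep{cjm} proposed the
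half-mass radius, that is, the distance to the $(\lfloor n/2\rfloor+1)$-th
nearest observation. Its population version $\dP$ is one of the radii that
define the distance to a measure \citep{ccm}, whose estimation is analysed in
\citep{cmm,gu}. The conformal region $\gamma$ then targets the sublevel set $Q$
of $\dP$ with mass $1-\alpha$. On the line and for $\alpha=1/2$, the threshold
that defines $Q$ is the scale functional of Rousseeuw and Croux \citep{rc},
whose empirical version is asymptotically normal \citep{hrc}.

The main result of \citep{cjm}, their Theorem~6.4 and Corollary~6.6, is to our
knowledge the best available bound for this region. It states that, in $\R^d$
and under two local regularity assumptions,
\begin{equation}\label{eq:old}
\E\,P(\gamma\sd Q)=O\big((d\log n/n)^{1/2}\big).
\end{equation}
The proof controls the empirical measure uniformly over balls. The analysis of
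the related score in \citep{qiu} also rests on an entropy bound for balls.
Sharper uniform inequalities can remove the logarithm, but they keep the factor
$\sqrt d$, so they give nothing when $d\ge n$. No lower bound accompanies
\eqref{eq:old}.

In this work we show that neither the logarithm nor the dimension is needed. We
then go beyond the order of the error and compute its exact asymptotic value,
which turns out to be the best possible.

\paragraph{Our contribution.}
All the results concern the procedure of \citep{cjm} without modification.
\begin{itemize}
\item We prove an exponential bound for the random error $P(\gamma\sd Q)$,
valid for every law on a separable metric space (Theorem~\ref{thm:exp}). Under
the assumptions of \citep{cjm} it gives
\[
P(\gamma\sd Q)\le C\Big(\sqrt{\frac{1+t}{n}}+\eta\Big)
\quad\text{with probability at least }1-e^{-t},
\]
even if an adversary has replaced $\eta n$ observations. Here $C$ depends only
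on the constants in those assumptions (Corollary~\ref{cor:rate}).

\item When spheres carry no mass, we give explicit upper and lower bounds for
the risk (Theorem~\ref{thm:risk}). They show that the two lower mass conditions
of \citep{cjm} can then be dropped (Corollary~\ref{cor:explicit}). For Gaussian
laws they yield a single absolute constant for all dimensions and covariances
(Corollary~\ref{cor:gauss}).

\item Under a margin condition with constant $\Lambda\ge64$ and exponent $\nu$,
for $\alpha\le1/5$ and Huber contamination of mass $\eta$, the minimax risk has
order
\[
\min\Big\{\alpha,\ \sqrt{\alpha/n}+\eta+\Lambda^\nu(n^{-1/2}+\eta)^\nu\Big\}.
\]
The conformal region attains it without knowing $\Lambda$, $\nu$ or $\eta$
(Theorem~\ref{thm:minimax}).

\item For a regular density in fixed dimension, we find the limit law of
$\sqrt n\,P(\gamma\sd Q)$ and the limit of its mean. We prove that the latter
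equals the local asymptotic minimax risk over all set estimators
(Theorem~\ref{thm:exact}). To first order, finite-sample coverage therefore
costs no accuracy.
\end{itemize}

Several ingredients come from earlier work. The margin condition is of the type
introduced by Polonik \citep{polonik}, and the idea of combining it with
pointwise, rather than uniform, concentration is taken from \citep{at,rv}. See
\citep{dh} for plug-in sets whose threshold is calibrated by mass. Enclosing a
full conformal region between two plug-in sets goes back to \citep{lrw}. Exact
asymptotics of symmetric differences are known for kernel estimates of density
level sets \citep{mp,cpp}, and the magnification of a boundary layer appears in
\citep{ek}. Our lower bounds use Le Cam's methods \citep{vdv} and the
contamination argument of \citep{cgr}.

\paragraph{Organization.}
Section~\ref{sec:conf} recalls the procedure, and Section~\ref{sec:target} its
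target and the assumptions. Section~\ref{sec:rates} contains the finite-sample
bounds, Section~\ref{sec:minimax} the minimax rates and Section~\ref{sec:exact}
the exact asymptotics. Two analytic lemmas are proved in Appendix~\ref{app}.

\section{Conformal inference with the half-mass radius score}\label{sec:conf}

Let $(\mathcal X,\mathsf d)$ be a separable metric space. We write $B(x,r)$ for
the closed ball, which is empty if $r<0$. Fix $\alpha\in(0,1)$ and put
$N:=n+1$. For a bag $\mathcal B$ of $n$ points, the score $A(\mathcal B,z)$ is
the $(\lfloor n/2\rfloor+1)$-th smallest distance from $z$ to $\mathcal B$.
Thus
\begin{equation}\label{eq:score}
A(\mathcal B,z)\le b\iff B(z,b)\text{ contains more than $n/2$ points of }
\mathcal B .
\end{equation}
Given the observed sample $\aleph_n=(Y_1,\dots,Y_n)$ and a candidate $z$, set
$Y_N:=z$ and let $R_i(z)$ be the score of $Y_i$ with respect to the other $n$
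points. The conformal region is
\[
\gamma=\gamma^\alpha(\aleph_n):=
\big\{z:\ \#\{i\le N:R_i(z)\ge R_N(z)\}>\alpha N\big\}.
\]
Let $\hat P$ be the empirical measure of $\aleph_n$, and define
\[
\hat Q_b:=\{z:\hat P(B(z,b))>\tfrac12\},\qquad
\hat Q^-_b:=\{z:\hat P(B(z,b))>\tfrac12+\tfrac1n\}.
\]
The following deterministic lemma compares $\gamma$ with these sets.

\begin{lem}\label{lem:sandwich}
If $\hat P(\hat Q_b)\le1-\alpha$, then $\hat Q_b\subset\gamma$. If
$\hat P(\hat Q_b^-)\ge1-\alpha+1/n$, then $\gamma\subset\hat Q_b$.
\end{lem}

\begin{proof}
By \eqref{eq:score}, $R_N(z)\le b$ if and only if $z\in\hat Q_b$. For $i\le n$
and $b\ge0$, replacing $Y_i$ by $z$ lowers the number of points in $B(Y_i,b)$
by zero or one. Hence, for every $z$ and $b$,
\[
Y_i\in\hat Q_b^-\ \Longrightarrow\ R_i(z)\le b\ \Longrightarrow\
Y_i\in\hat Q_b .
\]
In the first case, if $z\in\hat Q_b$, at least $\alpha n+1>\alpha N$ indices
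satisfy $R_i(z)\ge R_N(z)$. In the second case, if $z\notin\hat Q_b$, at most
$(\alpha n-1)+1<\alpha N$ indices do.
\end{proof}

\section{The population target}\label{sec:target}

Let $P$ be a Borel probability on $\mathcal X$ and $F(x,r):=P(B(x,r))$. As in
\citep{cjm}, put $\delta_{P,m}(x):=\inf\{r>0:F(x,r)>m\}$ and
$\dP:=\delta_{P,1/2}$, which is a $1$-Lipschitz function. The central sets, the
calibrated level and the target are
\[
Q_b:=\{\dP\le b\},\qquad \beta:=\inf\{b:P(Q_b)\ge1-\alpha\},\qquad
Q=Q(P):=Q_\beta .
\]
Since $F(x,\cdot)$ is right-continuous,
\begin{equation}\label{eq:side}
F(x,b)\ge\tfrac12\ \text{ for }x\in Q_b,\qquad
F(x,b)\le\tfrac12\ \text{ for }x\notin Q_b .
\end{equation}
The \emph{margin} $g_b(x):=|F(x,b)-1/2|$ therefore measures how easy it is to
decide whether $x\in Q_b$. The next two assumptions are those under which
\eqref{eq:old} was proved.

\begin{assumption}\label{H1}
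For some $\kappa,\rho_0>0$ and $u_0\in(0,1/2)$, every interval
$I_u(x):=[\delta_{P,1/2-u}(x),\delta_{P,1/2+u}(x)]$ with $0<u\le u_0$ that
meets $[\beta-\rho_0,\beta+\rho_0]$ has length at most $\kappa u$.
\end{assumption}

\begin{assumption}\label{H2}
For some $L,c,t_0>0$ and all $t\in(0,t_0]$,
\[
P(Q_{\beta+t}\setminus Q_{\beta-t})\le Lt,\qquad
P(Q_{\beta+t}\setminus Q_\beta)\ge ct,\qquad
P(Q_\beta\setminus Q_{\beta-t})\ge ct .
\]
\end{assumption}

The upper bound in \ref{H2} implies $P(Q)=1-\alpha$. We use \ref{H1} only
through the following consequence.

\begin{lem}\label{lem:growth}
Under \ref{H1},
\begin{equation}\label{eq:growth}
g_b(x)\ge\min\{u_0,\ |\dP(x)-b|/\kappa\}
\qquad\text{for all }x\in\mathcal X\text{ and }|b-\beta|\le\rho_0 .
\end{equation}
\end{lem}

\begin{proof}
Suppose that $g_b(x)<u\le u_0$. Then $b\ge0$ and $1/2-u<F(x,b)<1/2+u$, so
$b\in I_u(x)$. This interval also contains $\dP(x)$, whence
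$|\dP(x)-b|\le\kappa u$. Let $u\downarrow g_b(x)$.
\end{proof}

We say that $P$ has \emph{null spheres} if $P(\{y:\mathsf d(x,y)=r\})=0$ for
all $x$ and $r\ge0$. Every law with a density on $\R^d$ has this property. It
implies $F(x,\dP(x))=1/2$, so that $P(Q)=1-\alpha$ as soon as
$P(g_\beta=0)=0$.

We consider two models of contamination. The sample is
\emph{$\eta$-corrupted} if it differs in at most $\eta n$ places from i.i.d.\
variables $X_1,\dots,X_n$ with law $P$. The replacements may depend on all the
$X_i$. In \emph{Huber's model} the sample is i.i.d.\ with law
$(1-\eta)P+\eta H$, where $H$ is arbitrary. In that model the risk of a set
estimator $\hat S$ is
\[
\Risk_\eta(\hat S,P):=\sup_H\ \E\,P\big(\hat S\sd Q(P)\big).
\]
Estimators are jointly measurable in the sample and the point. The quantity
bounded in \eqref{eq:old} is $\Risk_0(\gamma,P)$.

\section{Exponential bounds and rates}\label{sec:rates}

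\subsection{A dimension-free exponential bound}

It is not necessary that every ball have nearly the right empirical mass. It
suffices that, at two fixed radii, the centres of the exceptional balls form a
set that is small both for $P$ and for the sample. For $\eps>0$ put
\begin{gather*}
\omega(\eps):=P(Q_{\beta+\eps}\setminus Q_{\beta-\eps}),\qquad
q:=\min\{P(Q_{\beta+\eps})-(1-\alpha),\ 1-\alpha-P(Q_{\beta-\eps})\},\\
\zeta:=\sum_{b=\beta\pm2\eps}\ \int_{\{|\dP-b|\ge\eps\}}
\exp\big\{-2n(g_b-\eta-2/n)_+^2\big\}\,dP .
\end{gather*}

\begin{thm}\label{thm:exp}
Let $P$ be arbitrary, let the sample be $\eta$-corrupted, and let $\eps$ be
such that $\eta+1/n\le q/4$. Then
\[
\PP\Big(P(\gamma\sd Q)>\tfrac98\,\omega(3\eps)\Big)
\le\frac{8\zeta}{q}+2e^{-nq^2/2}.
\]
\end{thm}

Under \ref{H1} alone, Lemma~\ref{lem:growth} gives
$\zeta\le2\exp\{-2n(\eps/\kappa-\eta-2/n)_+^2\}$ for
$\eps\le\min\{\rho_0/2,\kappa u_0\}$. The result is then a counterpart of
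\citep[Theorem~6.4]{cjm}, in which $16/q\le4n$ takes the place of a factor of
order $n^{2d+2}$.

\begin{proof}
Let $P_n$ be the empirical measure of $X_1,\dots,X_n$, so that
$|\hat P-P_n|\le\eta$ on every set. Put $b_\pm:=\beta\pm2\eps$. For
$b=b_\pm$, let $E_b$ be the set of points $x$ with $|\dP(x)-b|\ge\eps$ such
that either
\[
x\in Q_b\ \text{ and }\ P_n(B(x,b))\le\tfrac12+\eta+\tfrac1n,
\qquad\text{or}\qquad
x\notin Q_b\ \text{ and }\ P_n(B(x,b))>\tfrac12-\eta .
\]
Whatever the corruption,
\begin{equation}\label{eq:incl}
Q_{b-\eps}\setminus E_b\subset\hat Q_b^-\subset\hat Q_b\subset
Q_{b+\eps}\cup E_b .
\end{equation}
Fix $x$. By \eqref{eq:side}, the event $x\in E_b$ requires a deviation of
$P_n(B(x,b))$ from its mean, in a prescribed direction, of at least
$g_b(x)-\eta-1/n$. To treat $x=X_i$, replace $X_i$ in $P_n$ by an independent
copy. This changes the mass of the ball by at most $1/n$, and makes the
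empirical measure independent of the centre. Hoeffding's inequality and
Fubini's theorem now give
\[
\E Z\le2\zeta,\qquad\text{where }
Z:=\sum_{b=b_\pm}\big(P(E_b)+P_n(E_b)\big).
\]
By the inequalities of Markov and Hoeffding, outside an event of probability at
most $8\zeta/q+2e^{-nq^2/2}$ we have
\[
Z\le q/4,\qquad P_n(Q_{\beta+\eps})\ge1-\alpha+q/2,\qquad
P_n(Q_{\beta-\eps})\le1-\alpha-q/2 .
\]
Then \eqref{eq:incl} yields
\[
\hat P(\hat Q^-_{b_+})\ge1-\alpha+\tfrac q4-\eta\ge1-\alpha+\tfrac1n,\qquad
\hat P(\hat Q_{b_-})\le1-\alpha-\tfrac q4+\eta\le1-\alpha .
\]
By Lemma~\ref{lem:sandwich} and \eqref{eq:incl} again,
$Q_{\beta-3\eps}\setminus E_{b_-}\subset\gamma\subset
Q_{\beta+3\eps}\cup E_{b_+}$. Hence $P(\gamma\sd Q)\le\omega(3\eps)+q/4$, and
$2q\le\omega(\eps)\le\omega(3\eps)$.
\end{proof}

\begin{cor}\label{cor:rate}
Assume \ref{H2} and \ref{H1}, or only \ref{H2} and \eqref{eq:growth}. There is
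a constant $C$, depending only on $\kappa,\rho_0,u_0,L,c,t_0$, such that for
all $n\ge1$, $t\ge0$, $\eta\in[0,1]$ and every $\eta$-corrupted sample,
\[
\PP\Big(P(\gamma\sd Q)>C\Big(\sqrt{\frac{1+t}n}+\eta\Big)\Big)\le e^{-t}.
\]
In particular, $\Risk_\eta(\gamma,P)\le2C(n^{-1/2}+\eta)$.
\end{cor}

\begin{proof}
Put $\Lambda_1:=\max\{3L\kappa,3\kappa/t_0,1/u_0\}$,
$A_1:=2+32\Lambda_1/(c\kappa)$ and
\[
s:=\sqrt{2(t+\log A_1)/n}+4\eta+4/n,\qquad \eps:=(\kappa+1/c)\,s,\qquad
v:=\eps/\kappa .
\]
If $\eps>\eps_0:=\min\{\rho_0/2,t_0/3,\kappa u_0\}$, then
$P(\gamma\sd Q)\le1\le\eps/\eps_0$, which suffices. Suppose that
$\eps\le\eps_0$. Then $q\ge c\eps\ge s$ and $v\ge s$. Consequently
$\eta+1/n\le q/4$, $\eta+2/n\le v/2$ and $nv^2\ge1$.

Let $b=\beta\pm2\eps$. On $D:=\{|\dP-b|\ge\eps\}$ we have $g_b\ge v$ by
\eqref{eq:growth}, so $g_b-\eta-2/n\ge g_b/2$. We also have
$|\dP-\beta|\le3|\dP-b|$ there. It follows that
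$P(D\cap\{g_b<u\})\le\Lambda_1u$ for all $u>0$. Indeed, if
$u\le\min\{u_0,t_0/(3\kappa)\}$, this set lies in $\{|\dP-\beta|<3\kappa u\}$
and \ref{H2} applies, while otherwise $\Lambda_1u\ge1$. Therefore
\[
\int_De^{-ng_b^2/2}\,dP\le\Lambda_1\int_v^\infty nu^2e^{-nu^2/2}\,du
\le\Lambda_1\Big(v+\frac1{nv}\Big)e^{-nv^2/2}\le2\Lambda_1v\,e^{-nv^2/2}.
\]
Since $v/q\le1/(c\kappa)$, the probability in Theorem~\ref{thm:exp} is at most
$A_1e^{-ns^2/2}\le e^{-t}$. As $\omega(3\eps)\le3L\eps$, the first claim
follows. In Huber's model, condition on the set of contaminated indices. The
sample is then $\eta'$-corrupted, where $\eta'$ has mean $\eta$, and we
integrate the tail bound.
\end{proof}

Only the clean law enters the hypotheses. The bound for contaminated samples in
\citep[Remark~6.9]{cjm} also requires \ref{H1} and \ref{H2} for the mixture.

\subsection{A two-sided bound for the risk}

With null spheres, exchangeability removes the need to locate the empirical
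threshold, and only the margin at the level $\beta$ matters. Put
\[
M_n(\eta):=\int e^{-2n(g_\beta-\eta)_+^2}\,dP,\qquad
b_N:=\E\Big|\frac{\mathrm{Bin}(N,\alpha)}N-\alpha\Big|
\sim\sqrt{\frac{2\alpha(1-\alpha)}{\pi n}} .
\]
If $X\sim P$ and $\mathcal E$ is an independent standard exponential variable,
then
\begin{equation}\label{eq:M}
M_n(\eta)=\PP\big(g_\beta(X)<\eta+\sqrt{\mathcal E/(2n)}\,\big).
\end{equation}

\begin{thm}\label{thm:risk}
Suppose that $P$ has null spheres and $P(Q)=1-\alpha$. For every $n\ge1$,
\begin{equation}\label{eq:two}
b_N-\frac2N\le\Risk_0(\gamma,P)\le b_N+\frac2N+2M_n(0).
\end{equation}
For $0\le\eta\le1/2$ we have $\Risk_\eta(\gamma,P)\le3\alpha$ and
\begin{equation}\label{eq:huber}
\Risk_\eta(\gamma,P)\le\sqrt{\frac{2\alpha}N}+2\eta+\frac4N+2M_n(\eta).
\end{equation}
\end{thm}

\begin{proof}
Draw $Y_1,\dots,Y_N$ independently from $(1-\eta)P+\eta H$, and let $I$ be the
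set of indices drawn from $P$. Let $R_i$ be the score of $Y_i$ with respect to
the other points. Put $\ell:=\lfloor\alpha N\rfloor$ and let $R^*$ be the
$(\ell+1)$-th largest score. The point $Y_i$ lies outside the conformal region
built from the others if and only if $R_i>R^*$. Define
\[
S:=\{i\in I:R_i>R^*\},\qquad T:=\{i\in I:R_i>\beta\},\qquad
U:=\{i\in I:Y_i\notin Q\}.
\]
By exchangeability,
\begin{equation}\label{eq:exch}
\E|S\sd U|=N(1-\eta)\,\E\,P(\gamma\sd Q).
\end{equation}
The sets $S$ and $T$ are nested, so
$|S\sd T|=\big||S|-|T|\big|\le\big||S|-|U|\big|+|T\sd U|$. Thus
\begin{equation}\label{eq:nest}
\big||S|-|U|\big|\le|S\sd U|\le\big||S|-|U|\big|+2|T\sd U| .
\end{equation}
Given that $i\in I$ and $Y_i=x$, the number of other points in $B(x,\beta)$ is
binomial, with $n$ trials and a parameter within $\eta$ of $F(x,\beta)$. By
\eqref{eq:score}, \eqref{eq:side} and Hoeffding's inequality,
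\begin{equation}\label{eq:TU}
\E|T\sd U|\le N(1-\eta)M_n(\eta).
\end{equation}

We next control ties. Given $I$, fix $i\in I$ and indices $j,k,l$ different
from $i$. The event $\mathsf d(Y_i,Y_k)=\mathsf d(Y_j,Y_l)$ has probability
zero, because it puts $Y_i$ on a sphere determined by the other points. So,
almost surely, if $R_j=\mathsf d(Y_j,Y_l)$, then no index in
$I\setminus\{j,l\}$ has score $R_j$. In particular, at most two indices in $I$
have score $R^*$. At least $\ell+1$ scores are at least $R^*$, and at most
$\ell$ exceed it. Hence $\ell-1-(N-|I|)\le|S|\le\ell$, and
\begin{equation}\label{eq:ties}
\big||S|-\alpha|I|\big|\le2+N-|I| .
\end{equation}

Given $I$, the variable $|U|$ is $\mathrm{Bin}(|I|,\alpha)$. For $\eta=0$,
\eqref{eq:exch}--\eqref{eq:ties} give \eqref{eq:two}. In general they give
\[
\E|S\sd U|\le\sqrt{\alpha N(1-\eta)}+2+\eta N+2N(1-\eta)M_n(\eta),
\]
which implies \eqref{eq:huber}. Finally, $|S\sd U|\le\alpha N+|U|$ gives the
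bound $3\alpha$.
\end{proof}

\begin{cor}\label{cor:explicit}
Suppose that $P$ has null spheres. If $P(g_\beta=0)=0$, then
$\Risk_0(\gamma,P)\to0$. If \ref{H1} and the upper bound in \ref{H2} hold, then
for every $n\ge1$, with $u_1:=\min\{u_0,t_0/\kappa\}$,
\[
\Risk_0(\gamma,P)\le
\frac{\sqrt{\alpha(1-\alpha)}+\sqrt{\pi/2}\,L\kappa}{\sqrt n}
+\frac2N+2e^{-2nu_1^2}.
\]
\end{cor}

\begin{proof}
The first claim follows from \eqref{eq:two} by dominated convergence. For the
second, \eqref{eq:growth} gives $P(g_\beta<u)\le L\kappa u$ for $u\le u_1$. By
\eqref{eq:M} and $\E\sqrt{\mathcal E}=\sqrt\pi/2$, we get
$M_n(0)\le L\kappa\sqrt{\pi/(8n)}+e^{-2nu_1^2}$. Also
$b_N\le\sqrt{\alpha(1-\alpha)/n}$.
\end{proof}

\begin{rem}
For $\eta=0$, \eqref{eq:ties} shows that the marginal coverage of $\gamma$ is
at most $1-\alpha+2/N$ whenever spheres are null. In
\citep[Remark~2.2]{cjm} no upper bound on the coverage is claimed, because of
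ties.
\end{rem}

\subsection{Gaussian laws}

The bounds above could still depend on the dimension through the constants of
the law. For Gaussian laws they do not.

\begin{cor}\label{cor:gauss}
There is an absolute constant $C$ such that
$\Risk_\eta(\gamma,P)\le C(n^{-1/2}+\eta)$ for all $n,d\ge1$, all
$\alpha,\eta\le1/2$ and every Gaussian law $P$ on Euclidean $\R^d$ that is not
a point mass.
\end{cor}

\begin{proof}
Such a law has null spheres. By Lemma~\ref{lem:gauss},
$P(g_\beta\le u)\le\Lambda_0u$ for all $u>0$, with $\Lambda_0$ absolute. Apply
\eqref{eq:M} and \eqref{eq:huber}.
\end{proof}

\section{Minimax rates under contamination}\label{sec:minimax}

For $\Lambda,\nu>0$, let $\mathcal P(\Lambda,\nu)$ be the class of laws with
null spheres such that $P(g_\beta\le u)\le(\Lambda u)^\nu$ for all $u>0$. The
laws in the second part of Corollary~\ref{cor:explicit} belong to it with
$\nu=1$ and $\Lambda=\max\{L\kappa,1/u_1\}$.

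\begin{thm}\label{thm:minimax}
Let $\mathcal X=\R^d$, $n,d\ge1$, $0<\alpha\le1/5$, $0\le\eta\le1/2$,
$\Lambda\ge64$ and $\nu>0$. Put
\[
r_n:=\min\Big\{\alpha,\ \sqrt{\alpha/n}+\eta+
\Lambda^\nu(n^{-1/2}+\eta)^\nu\Big\}.
\]
There are positive constants $c_\nu,C_\nu$, depending only on $\nu$, such that
\[
c_\nu r_n\le\inf_{\hat S}\sup_{P\in\mathcal P(\Lambda,\nu)}\Risk_\eta(\hat S,P)
\le\sup_{P\in\mathcal P(\Lambda,\nu)}\Risk_\eta(\gamma,P)\le C_\nu r_n .
\]
The last inequality holds in every separable metric space.
\end{thm}

\begin{proof}
By \eqref{eq:M},
$M_n(\eta)\le\Lambda^\nu\,\E(\eta+\sqrt{\mathcal E/(2n)})^\nu$. If
$\alpha\ge1/n$ then $1/n\le\sqrt{\alpha/n}$, and otherwise $r_n=\alpha$. The
upper bound thus follows from Theorem~\ref{thm:risk}.

For the lower bound we may take $d=1$, since an atomless law on a line has null
spheres in $\R^d$. Suppose that $P_0,P_1\in\mathcal P(\Lambda,\nu)$ have the
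same restriction to a set $D\subset Q(P_0)\sd Q(P_1)$, and that
\begin{equation}\label{eq:close}
n\,\chi^2(P_1\|P_0)\le3/4\qquad\text{or}\qquad\mathrm{TV}(P_0,P_1)\le\eta .
\end{equation}
In the first case take $H=P_j$ under $P_j$. By Pinsker's inequality, the two
laws of the sample are at total variation distance at most $\sqrt{3/8}<2/3$. In
the second case the measure $(1-\eta)(P_0\vee P_1)$ has mass at most one, so
the contaminations can be chosen to make the two mixtures equal. For each
$x\in D$, the event $x\in\hat S$ defines a test between the two hypotheses, and
its two error probabilities add up to at least $1/3$. Integrating over $D$,
\begin{equation}\label{eq:lecam}
\max_{j=0,1}\Risk_\eta(\hat S,P_j)\ge P_0(D)/6 .
\end{equation}

We construct two such pairs within one family. Let $a:=1/2-\alpha\ge1/4$ and
$0\le\theta\le1/4$, and let $W,W'$ have densities on $[-1/2,1/2]$. The law $P$
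is the sum of three parts. Its \emph{core} has density $a(1-2\theta)$, $a$ and
$a(1+2\theta)$ on $[-1,-\frac12)$, $[-\frac12,\frac12]$ and $(\frac12,1]$,
respectively. The other two parts are $\alpha$ times the law of $2+W$ and
$\alpha$ times the law of $-2+W'$. For $|s|\le1/2$ we have
$P((-\infty,s])=1/2+a(s-\theta)$. Hence, for $3/2\le|x|\le5/2$ and
$\big|r-|x|\big|\le1/2$,
\begin{equation}\label{eq:outer}
F(x,r)=\tfrac12+a(r-|x-\theta|),\qquad \dP(x)=|x-\theta| .
\end{equation}
On the core, $F(x,2)\ge1-2\alpha\ge3/5$. So the core lies in $Q_2$, and
$g_\beta\ge1/10$ there if $\beta\ge2$. Since $\Lambda\ge64$, the margin
condition needs checking only for $u<1/10$, where the core plays no role.

For an interval $J$, let $\varrho_J$ be the law on $J$ with density
proportional to $\mathrm{dist}(\cdot,\partial J)^{\nu-1}$. If $z$ is not
interior to $J$, then
\begin{equation}\label{eq:bump}
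\varrho_J([z-s,z+s])\le(2s/|J|)^\nu\qquad\text{for all }s>0 .
\end{equation}

\emph{First pair.} Put $\tau:=\frac14\max\{n^{-1/2},\eta\}$ and
$p:=\min\{1,(\Lambda\tau/8)^\nu/(4\alpha)\}$. Let $W$ and $W'$ have law
$p\varrho_{[0,\tau]}+(1-p)\varrho_{[1/4,1/2]}$. Take $\theta=0$ for $P_0$ and
$\theta=\tau$ for $P_1$. By \eqref{eq:outer}, $\dP(\pm2+w)=2\pm(w-\theta)$.
Under either law, $P(\dP>2)=\alpha$ and $P(2-s<\dP<2)>0$ for all $s>0$. Thus
$\beta=2$ and $g_\beta(\pm2+w)=a|w-\theta|$. By \eqref{eq:bump}, for $u<1/10$,
\[
P(g_\beta\le u)\le2\alpha p\,(8u/\tau)^\nu+2\alpha(32u)^\nu
\le(\Lambda u)^\nu .
\]
Also $\chi^2(P_1\|P_0)\le2\tau^2$ and $\mathrm{TV}(P_0,P_1)\le\tau$, so
\eqref{eq:close} holds. We can take $D=\{\pm2+w:0<w<\tau\}$, whose mass is
$2\alpha p=\min\{2\alpha,\frac12(\Lambda\tau/8)^\nu\}$.

\emph{Second pair.} Put
$\eps:=\frac14\min\{1,\max\{(n\alpha)^{-1/2},\eta/\alpha\}\}$, $\theta=0$ and
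$W'=-W$. Let $W$ be a mixture of $\varrho_{[0,1/8]}$, $\varrho_{[1/8,1/4]}$ and
$\varrho_{[1/4,3/8]}$. The weights are $(\frac12,\eps,\frac12-\eps)$ for $P_0$
and $(\frac12-\eps,\eps,\frac12)$ for $P_1$. By \eqref{eq:outer}, $\beta=2+m$,
with $m=1/8$ and $m=1/4$ respectively, and $g_\beta(\pm(2+w))=a|w-m|$. So
\eqref{eq:bump} gives $P(g_\beta\le u)\le(64u)^\nu$ for $u<1/10$. Moreover
$\chi^2(P_1\|P_0)\le12\alpha\eps^2$ and $\mathrm{TV}(P_0,P_1)=2\alpha\eps$, so
\eqref{eq:close} holds. We can take $D=\{x:1/8<|x|-2<1/4\}$, whose mass is
$2\alpha\eps=\frac12\min\{\alpha,\max\{\sqrt{\alpha/n},\eta\}\}$.

Applying \eqref{eq:lecam} to both pairs completes the proof.
\end{proof}

\section{The exact asymptotic risk}\label{sec:exact}

In this section $\mathcal X=\R^d$ with $d$ fixed, there is no contamination,
and $P$ has a continuous density $f$. Then $\beta>0$, and $F$ is of class $C^1$
on $\R^d\times(0,\infty)$; see Lemma~\ref{lem:geom}. Put
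$\Gamma:=\{x:F(x,\beta)=1/2\}$ and $h(x):=\partial_rF(x,\beta)$.

\begin{assumptionS}
The gradient $\nabla_xF(x,\beta)$ does not vanish on $\Gamma$, and $f$ is not
identically zero on $\Gamma$.
\end{assumptionS}

With $\mathcal H^{d-1}$ the surface measure (counting measure if $d=1$), define
on $\Gamma$
\[
\mu(dx):=\frac{f(x)h(x)}{\|\nabla_xF(x,\beta)\|}\,\mathcal H^{d-1}(dx).
\]
Under S, Lemma~\ref{lem:geom} shows that $0<\mu(\Gamma)<\infty$, and provides a
compact band $V=\{|\dP-\beta|\le\rho\}$ around $\Gamma$ on which $h>0$. For
$x\in V$ define the functions
\[
\phi_x:=\frac{\1_{B(x,\beta)}-F(x,\beta)}{h(x)},\qquad
\psi_x:=\phi_x-\frac1{\mu(\Gamma)}
\Big(\int_\Gamma\phi_y\,\mu(dy)+\1_Q-(1-\alpha)\Big).
\]
They are uniformly bounded and centred under $P$, and they depend continuously
on $x$ in $L^2(P)$. In $\psi_x$, the first term is the effect of an observation
on the score at $x$, and the second is its effect on the threshold. The
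constant of interest is
\[
\mathfrak c(P):=\sqrt{\frac2\pi}\int_\Gamma\|\psi_x\|_{L^2(P)}\,\mu(dx).
\]
Finally, let $\mathcal N_n(K)$ be the set of laws $P'\ll P$ with
$\|dP'/dP-1\|_\infty\le K/\sqrt n$. We write $m\psi$ for the integral of $\psi$
against a measure $m$.

\subsection{Linearization of the boundary}

Assume S. We treat two cases at once:
\begin{enumerate}[(a)]
\item $\tilde P_n$ is the empirical measure $P_n$ of an i.i.d.\ sample from
$P$, and $S_n:=\gamma$;
\item $\tilde P_n\in\mathcal N_n(K)$ is deterministic, with $K$ fixed, and
$S_n:=Q(\tilde P_n)$.
\end{enumerate}
Put $G_n:=\sqrt n(\tilde P_n-P)$ and $s_n(x):=\sqrt n(\dP(x)-\beta)$. For a
bounded function $w$ on $V$, let
\[
Q_n[w]:=(Q\setminus V)\cup\{x\in V:s_n(x)\le w(x)\}.
\]
This set increases with $w$, and $Q_n[0]=Q$. Call a sequence of random
functions $w_n$ on $V$ \emph{tight} if, for every $\eps>0$, there is a finite
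set $\mathcal W\subset C(V)$ such that
$\limsup_n\PP(\min_{w\in\mathcal W}\|w_n-w\|_\infty>\eps)\le\eps$. We write
$A_n\approx w_n$ if $(w_n)$ is tight and, for every $\eps>0$,
\[
\PP\big(Q_n[w_n-\eps]\subset A_n\subset Q_n[w_n+\eps]\big)\to1 .
\]
Inner and outer probabilities are understood where needed.

\begin{lem}\label{lem:mass}
If $A_n\approx w_n$ and $A_n'\approx w_n'$, then $\sqrt n\,P(A_n\setminus A_n')$
and $\sqrt n\,\tilde P_n(A_n\setminus A_n')$ are both equal to
$\int(w_n-w_n')_+\,d\mu+o_\PP(1)$.
\end{lem}

\begin{proof}
Let first $D_n:=Q_n[w]\setminus Q_n[w']$ with fixed $w,w'\in C(V)$. By
Lemma~\ref{lem:geom}, $\sqrt n\,P(D_n)\to\int(w-w')_+\,d\mu$. Moreover
$G_n(D_n)\to0$ in probability: in case (a) it is centred with variance at most
$P(D_n)$, and in case (b) it is bounded by $KP(D_n)$.

In general, with probability at least $1-2\eps-o(1)$, there are $w,w'$ in a
fixed finite subset of $C(V)$, within $\eps$ of $w_n,w_n'$, such that
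\[
Q_n[w-2\eps]\setminus Q_n[w'+2\eps]\subset A_n\setminus A_n'\subset
Q_n[w+2\eps]\setminus Q_n[w'-2\eps].
\]
Apply the first part to these finitely many sets, and let $\eps\downarrow0$.
\end{proof}

\begin{prop}\label{prop:lin}
In both cases, $S_n\approx w_n$ with $w_n(x):=G_n\psi_x$.
\end{prop}

\begin{proof}
We have $G_n(Q)=O_\PP(1)$ and $\Delta_n:=\sup_B|G_n(B)|=O_\PP(1)$, the supremum
being over balls. Moreover, $(x,r)\mapsto G_n(B(x,r))$ is asymptotically
uniformly equicontinuous in probability on $V\times[\beta-\rho,\beta+\rho]$. In
case (a), this holds because balls form a Vapnik--Chervonenkis class
\citep{dudley}, hence a Donsker class \citep[Chapter~19]{vdv}, and because
$(x,r)\mapsto\1_{B(x,r)}$ is continuous in $L^2(P)$. In case (b), it follows
from $|G_n(B)-G_n(B')|\le KP(B\sd B')$. Consequently $\xi_n(x):=G_n\phi_x$ is
tight: round its values on a fine finite net of $V$ and interpolate with a
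partition of unity. Note that
\[
w_n=t_n+\xi_n,\qquad\text{where }
t_n:=-\frac1{\mu(\Gamma)}\Big(\int\xi_n\,d\mu+G_n(Q)\Big)=O_\PP(1).
\]
Thus $(w_n)$ is tight as well.

Fix $t\in\R$ and $j\in\{-1,0,1\}$, and put $b:=\beta+t/\sqrt n$. We claim that
\begin{equation}\label{eq:fixed}
A_n(t,j):=\{x:\tilde P_n(B(x,b))>\tfrac12+\tfrac jn\}\approx t+\xi_n .
\end{equation}
Let $M>|t|$. Outside the layer $\{|s_n|\le M\}$, the bound \eqref{eq:growth},
which holds by Lemma~\ref{lem:geom}, gives $\sqrt n\,g_b\ge(M-|t|)/\kappa$ for
large $n$. Suppose that $(M-|t|)/\kappa>\Delta_n+1$ and
$\|t+\xi_n\|_\infty+\eps<M$. Then $A_n(t,j)$ and $Q_n[t+\xi_n\pm\eps]$ all
agree with $Q$ outside the layer, by \eqref{eq:side}. For large $M$ these two
conditions hold with probability arbitrarily close to one. Inside the layer,
the identity $F(x,\dP(x))=1/2$, the mean value theorem and equicontinuity give,
uniformly in $x$,
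\[
\sqrt n\big(\tilde P_n(B(x,b))-\tfrac12-\tfrac jn\big)
=h(x)\big(t-s_n(x)+\xi_n(x)\big)+o_\PP(1).
\]
Since $\min_Vh>0$, this proves \eqref{eq:fixed}. By Lemma~\ref{lem:mass},
applied to $A_n(t,j)\setminus Q$ and $Q\setminus A_n(t,j)$,
\begin{equation}\label{eq:calib}
\begin{split}
\sqrt n\big(\tilde P_n(A_n(t,j))-(1-\alpha)\big)
&=G_n(Q)+\int(t+\xi_n)\,d\mu+o_\PP(1)\\
&=\mu(\Gamma)(t-t_n)+o_\PP(1).
\end{split}
\end{equation}

Now choose $t^-\in[t_n-2\eps,t_n-\eps)$ and $t^+\in[t_n+\eps,t_n+2\eps)$ in the
grid $\eps\mathbb Z$. With probability arbitrarily close to one they lie in a
fixed finite set, so \eqref{eq:fixed} and \eqref{eq:calib} apply to them.
Therefore, with probability tending to one,
\[
\tilde P_n(A_n(t^-,-1))<1-\alpha,\qquad
\tilde P_n(A_n(t^+,1))\ge1-\alpha+1/n .
\]
These inequalities imply $A_n(t^-,0)\subset S_n\subset A_n(t^+,-1)$. In case
(a) this follows from Lemma~\ref{lem:sandwich}. In case (b) it follows from the
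definition of the calibrated level of $\tilde P_n$, because \eqref{eq:side}
gives
$A_n(t,0)\subset\{\delta_{\tilde P_n}\le\beta+t/\sqrt n\}\subset A_n(t,-1)$.
By \eqref{eq:fixed}, $Q_n[w_n-3\eps]\subset S_n\subset Q_n[w_n+3\eps]$ with
probability tending to one.
\end{proof}

\subsection{Limit law and efficiency}

\begin{thm}\label{thm:exact}
Assume S.
\begin{enumerate}[(i)]
\item Let $\mathbb G$ be a centred Gaussian process on $\Gamma$ with covariance
$P(\psi_x\psi_y)$. Then
\[
\sqrt n\,P(\gamma\sd Q)\longrightarrow\int_\Gamma|\mathbb G(x)|\,\mu(dx)
\qquad\text{in distribution.}
\]
\item For every $K\ge0$,
$\sup_{P'\in\mathcal N_n(K)}|\sqrt n\,\Risk_0(\gamma,P')-\mathfrak c(P)|\to0$.
In particular, $\Risk_0(\gamma,P)\sim\mathfrak c(P)/\sqrt n$.
\item No estimator improves on this constant:
\[
\lim_{K\to\infty}\liminf_{n\to\infty}\ \inf_{\hat S}\
\sup_{P'\in\mathcal N_n(K)}\sqrt n\,\Risk_0(\hat S,P')=\mathfrak c(P).
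\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) By Proposition~\ref{prop:lin} and Lemma~\ref{lem:mass},
\[
\sqrt n\,P(\gamma\sd Q)=\int|\sqrt n(P_n-P)\psi_x|\,\mu(dx)+o_\PP(1).
\]
Apply the central limit theorem in the Hilbert space $L^2(\mu)$.

(ii) Take any sequence $P_n'\in\mathcal N_n(K)$, and put
\[
Z_n:=\sqrt n\,P\big(\gamma\sd Q(P_n')\big)
-\int|\sqrt n(P_n-P_n')\psi_x|\,\mu(dx).
\]
By Lemma~\ref{lem:mass} and both cases of Proposition~\ref{prop:lin}, $Z_n\to0$
in probability when the sample is drawn from $P$. Moreover, $(Z_n)$ is bounded
in $L^4(P^{\otimes n})$. For $\sqrt n\,P(\gamma\sd Q)$ this follows from
Corollary~\ref{cor:rate}, which applies by Lemma~\ref{lem:geom}. The number
$\sqrt n\,P(Q\sd Q(P_n'))$ is bounded by case (b). The integral is bounded in
$L^4$ because the $\psi_x$ are uniformly bounded. Hence $Z_n\to0$ in
$L^2(P^{\otimes n})$.

The density of $(P_n')^{\otimes n}$ with respect to $P^{\otimes n}$ has second
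moment at most $(1+K^2/n)^n\le e^{K^2}$. By the Cauchy--Schwarz inequality,
$\E|Z_n|\to0$ when the sample is drawn from $P_n'$. Under that law,
$\sqrt n(P_n-P_n')\psi_x$ has uniformly bounded second moment, and it converges
in distribution to $N(0,P\psi_x^2)$ by Lindeberg's theorem. By dominated
convergence, the mean of the integral tends to $\mathfrak c(P)$. Finally,
measuring the symmetric difference with $P_n'$ instead of $P$ changes it by a
factor $1+O(n^{-1/2})$. That $\mathfrak c(P)>0$ is shown in
Remark~\ref{rem:const}.

(iii) In view of (ii), only the lower bound remains. Let $e_1,e_2,\dots$ be
bounded functions forming an orthonormal basis of the centred subspace of
$L^2(P)$. Fix $J$, and put
\[
e:=(e_1,\dots,e_J),\qquad a(x):=P(\psi_xe)\in\R^J,\qquad
dP_{n,\theta}:=(1+\theta\cdot e/\sqrt n)\,dP .
\]
The function $a$ is continuous on $V$. Let $\Pi$ be a prior with finite support
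$\Theta\subset\R^J$. For $K$ and $n$ large, the $P_{n,\theta}$ with
$\theta\in\Theta$ all belong to $\mathcal N_n(K)$. By case (b) of
Proposition~\ref{prop:lin} and Lemma~\ref{lem:mass},
$\sqrt n\,P(Q(P_{n,\theta})\sd Q_n[\theta\cdot a])\to0$. It therefore suffices
to bound from below
\[
\mathcal B_n:=\inf_{\hat S}\sum_{\theta\in\Theta}\Pi(\theta)\,\sqrt n\,
\E_{n,\theta}\,P\big(\hat S\sd Q_n[\theta\cdot a]\big).
\]

For a nonempty proper subset $I$ of $\Theta$, let
\[
D_{n,I}:=Q_n\Big[\min_{\theta\in I}\theta\cdot a\Big]\setminus
Q_n\Big[\max_{\theta\in\Theta\setminus I}\theta\cdot a\Big].
\]
These are the points that belong to $Q_n[\theta\cdot a]$ exactly when
$\theta\in I$, so the sets $D_{n,I}$ are disjoint. Let $L_{n,\theta}$ be the
density of $P_{n,\theta}^{\otimes n}$ with respect to $P^{\otimes n}$. At a
point of $D_{n,I}$, every estimator has average error probability at least
\[
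\mathsf e_n(I):=\E_{P}\min\Big\{\sum_{\theta\in I}\Pi(\theta)L_{n,\theta},\
\sum_{\theta\in\Theta\setminus I}\Pi(\theta)L_{n,\theta}\Big\}.
\]
Thus $\mathcal B_n\ge\sum_I\mathsf e_n(I)\sqrt n\,P(D_{n,I})$. A Taylor
expansion gives
$\log L_{n,\theta}=\theta\cdot\sqrt n\,P_ne-\|\theta\|^2/2+o_\PP(1)$, and
$\sqrt n\,P_ne$ is asymptotically standard normal. With $\varphi$ the standard
normal density on $\R^J$, the portmanteau theorem gives
\[
\liminf_n\mathsf e_n(I)\ge\mathsf e(\Pi,I):=
\int_{\R^J}\min\Big\{\int_I\varphi(z-\theta)\,\Pi(d\theta),\
\int_{I^c}\varphi(z-\theta)\,\Pi(d\theta)\Big\}\,dz .
\]
We use this notation for any prior and any Borel set $I\subset\R^J$. Put
$H_{x,s}:=\{\theta\in\R^J:\theta\cdot a(x)\ge s\}$. By Lemma~\ref{lem:geom},
\[
\sqrt n\,P(D_{n,I})\to\int_\Gamma\int_\R\1\{H_{x,s}\cap\Theta=I\}\,ds\,\mu(dx).
\]
Summing over $I$, we see that the left-hand side of (iii) is at least
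\begin{equation}\label{eq:bayes}
\int_\Gamma\int_\R\mathsf e(\Pi,H_{x,s})\,ds\,\mu(dx).
\end{equation}

Let finitely supported priors converge weakly to $N(0,\sigma^2I_J)$. The
boundary of $H_{x,s}$ is null for the limit, so Fatou's lemma extends the lower
bound \eqref{eq:bayes} to $\Pi=N(0,\sigma^2I_J)$. For this prior and an
observation $z\sim N(\theta,I_J)$, the quantity $\mathsf e(\Pi,H_{x,s})$ is the
mean of the smaller of the posterior probabilities of $H_{x,s}$ and of its
complement. The posterior law of $\theta\cdot a(x)$ is normal with standard
deviation $\|a(x)\|\sigma/\sqrt{1+\sigma^2}$. Integrating its smaller tail over
$s$ gives its mean absolute deviation. Hence \eqref{eq:bayes} equals
\[
\frac{\sigma}{\sqrt{1+\sigma^2}}\sqrt{\frac2\pi}
\int_\Gamma\|a(x)\|\,\mu(dx).
\]
Let $\sigma\to\infty$ and then $J\to\infty$. By Parseval's identity,
$\|a(x)\|\uparrow\|\psi_x\|_{L^2(P)}$, and the limit is $\mathfrak c(P)$.
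\end{proof}

\begin{rem}\label{rem:const}
Since $\int\psi_x\,\mu(dx)=1-\alpha-\1_Q$, Minkowski's inequality gives
$\mathfrak c(P)\ge\sqrt{2\alpha(1-\alpha)/\pi}$, in agreement with
\eqref{eq:two}. For a symmetric law on the line with $\Gamma=\{-z,z\}$, the odd
function $\phi_z-\phi_{-z}$ is orthogonal to $\1_Q$, and
\[
\mathfrak c(P)^2=\frac2\pi\Big(\alpha(1-\alpha)+
\frac{f(z)^2\,P\big(B(z,\beta)\sd B(-z,\beta)\big)}
{(f(z-\beta)-f(z+\beta))^2}\Big).
\]
For a normal law and $\alpha=0.1$, this gives $\mathfrak c(P)\approx0.32$.
\end{rem}

\appendix
\section{Technical results}\label{app}

The first lemma uses Pr\'ekopa's theorem \citep{prekopa}: integrating a jointly
log-concave function over some of its variables gives a log-concave function of
the others.

\begin{lem}\label{lem:gauss}
There is an absolute constant $\Lambda_0$ such that
$P(g_\beta\le u)\le\Lambda_0u$ for all $u>0$, all $\alpha\le1/2$ and every
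Gaussian law $P$ on $\R^d$ that is not a point mass.
\end{lem}

\begin{proof}
Restrict to the affine support and apply a similarity. We may then assume that
$X\sim P$ has independent coordinates $N(0,\lambda_j)$, with $\lambda_j>0$ and
$\sum_j\lambda_j^2=1$. Write $F(x):=F(x,\beta)$. The main step is to find an
absolute constant $c_1>0$ such that
\begin{equation}\label{eq:interior}
P(A)\ge1/32,\qquad\text{where }A:=\{F\ge e^{2c_1}/2\}.
\end{equation}

Put $v(x):=\sum_j\lambda_jx_j^2$. Since $\E v(X)=1$, we have $P(v>8)\le1/8$.
Also
\[
P(v<1/200)\le e^{1/2}\,\E e^{-100v(X)}
=e^{1/2}\prod_j(1+200\lambda_j^2)^{-1/2}\le\sqrt{e/201}<1/8 .
\]
Hence $G:=Q\cap\{1/200\le v\le8\}$ has mass at least $1/4$. Fix $x\in G$ and
define $y=y(x)$ by $y_j:=x_j/\sqrt{1+\lambda_j}$. We show that $y\in A$. The
formula
\[
\E e^{-t\|x-X\|^2}=\prod_j(1+2t\lambda_j)^{-1/2}
\exp\Big(-\frac{tx_j^2}{1+2t\lambda_j}\Big)
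\]
shows that $\|x-X\|^2$ has the law of $D+W$, where $D:=\|y-X\|^2$ and $W\ge0$
is independent of $D$. Here $W$ is a sum over $j$ of independent compound
Poisson variables, with intensities $(x_j^2-y_j^2)/(2\lambda_j)$ and
exponential jumps of mean $2\lambda_j$. As $\lambda_j\le1$,
\[
\E W=\sum_j\frac{\lambda_jx_j^2}{1+\lambda_j}\ge\frac1{400},\qquad
\operatorname{Var}W=4\sum_j\lambda_j(x_j^2-y_j^2)\le4\,\E W .
\]
By the Paley--Zygmund inequality, $\PP(W\ge w_0)\ge p_0$ with $w_0:=1/800$ and
$p_0:=1/6404$. Let $\Psi$ be the distribution function of $D$, which is
log-concave by Pr\'ekopa's theorem. Then $F(y)=\Psi(\beta^2)$, and
\begin{equation}\label{eq:shrink}
\tfrac12\le F(x)=\E\,\Psi(\beta^2-W)
\le(1-p_0)\Psi(\beta^2)+p_0\Psi(\beta^2-w_0).
\end{equation}
In particular $\Psi(\beta^2)\ge1/2$. Since
$\operatorname{Var}D=2+4v(y)\le34$, Cantelli's inequality gives first
$\beta^2\ge\E D-6$ and then $\Psi(\beta^2+24)\ge9/10$. If
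$\Psi(\beta^2)\le3/4$, log-concavity yields
$\Psi(\beta^2-w_0)\le(5/6)^{w_0/24}\,\Psi(\beta^2)$. In that case
\eqref{eq:shrink} bounds $F(y)$ below by an absolute constant larger than
$1/2$. Otherwise $F(y)>3/4$. So $y\in A$ for a suitable absolute $c_1>0$.

The law $P'$ of $y(X)$ thus satisfies $P'(A)\ge P(G)\ge1/4$. Moreover,
\[
\int\Big(\frac{dP'}{dP}\Big)^2dP=\prod_j\frac{1+\lambda_j}{\sqrt{1+2\lambda_j}}
\le\prod_j(1+\lambda_j^2)^{1/2}\le e^{1/2}<2 .
\]
The Cauchy--Schwarz inequality gives $1/16\le2P(A)$, which is
\eqref{eq:interior}.

By Pr\'ekopa's theorem, $U:=-\log(2F)$ is convex, and then
$\Phi(t):=P(U\le t)$ is log-concave. By \eqref{eq:interior},
$\Phi(-2c_1)\ge1/32$. Since $\Phi\le1$, both $\log\Phi$ and $\Phi$ are
Lipschitz on $[-c_1,\infty)$ with constant $(\log32)/c_1$. If
$u<\min\{1,c_1\}/4$, then $g_\beta\le u$ implies $|U|\le4u<c_1$, so that
$P(g_\beta\le u)\le8u(\log32)/c_1$. Larger values of $u$ are covered by
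increasing the constant.
\end{proof}

The second lemma collects the geometric facts used in Section~\ref{sec:exact}.

\begin{lem}\label{lem:geom}
If $P$ has a continuous density on $\R^d$, then $\beta>0$ and $F$ is $C^1$ on
$\R^d\times(0,\infty)$. Under S, moreover, $\Gamma=\{\dP=\beta\}$,
$0<\mu(\Gamma)<\infty$, and \eqref{eq:growth} and \ref{H2} hold. There is
$\rho\in(0,\beta)$ such that $V=\{|\dP-\beta|\le\rho\}$ is compact, $h>0$ on
$V$ and, for all $w,w'\in C(V)$,
\begin{equation}\label{eq:layer}
\lim_{t\downarrow0}\frac1t\,
P\big(\{x\in V:tw'(x)<\dP(x)-\beta\le tw(x)\}\big)
=\int_\Gamma(w-w')_+\,d\mu .
\end{equation}
\end{lem}

\begin{proof}
As $P$ has no atoms, $\dP>0$ everywhere, and so $\beta>0$. We have
\[
\partial_rF(x,r)=\int_{\partial B(x,r)}f\,d\mathcal H^{d-1},\qquad
\nabla_xF(x,r)=\int_{\partial B(x,r)}f(y)\,\frac{y-x}r\,\mathcal H^{d-1}(dy).
\]
For smooth $f$ these formulas follow from polar coordinates and the divergence
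theorem. They extend to continuous $f$ by locally uniform approximation. Thus
$F$ is $C^1$ and $\partial_rF\ge\|\nabla_xF\|$. Under S it follows that $h>0$
on $\Gamma$. Together with $F(x,\dP(x))=1/2$, this gives
$\Gamma=\{\dP=\beta\}$.

The function $\dP$ is continuous and tends to infinity with $\|x\|$. The bands
$\{|\dP-\beta|\le\rho\}$ are therefore compact, and they decrease to $\Gamma$.
Choose $\rho<\beta$ so small that $\partial_rF\ge h_0>0$ and $\nabla_xF\ne0$ on
$V\times[\beta-\rho,\beta+\rho]$. By the implicit function theorem, $\dP$ is
$C^1$ near $\Gamma$, with $\nabla\dP=-\nabla_xF/\partial_rF\ne0$. So $\Gamma$
is a compact $C^1$ hypersurface, and
$d\mu=f\|\nabla\dP\|^{-1}d\mathcal H^{d-1}$ has finite positive mass.

For $x\in V$ and $|b-\beta|\le\rho$, the mean value theorem gives
$g_b(x)\ge h_0|\dP(x)-b|$. On the closed set $\{|\dP-\beta|\ge\rho\}$, the
function $g_\beta$ is continuous and positive, and it tends to $1/2$ at
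infinity. It is thus bounded away from zero there. Also
$\sup_x|F(x,b)-F(x,\beta)|\to0$ as $b\to\beta$, by absolute continuity of $P$.
This proves \eqref{eq:growth} with $\kappa=1/h_0$ and small enough
$\rho_0,u_0$.

By a partition of unity, it suffices to prove \eqref{eq:layer} with $f$
replaced by $\chi f$, where $\chi$ is continuous and supported near a point of
$\Gamma$ at which, say, $\partial_d\dP\ne0$. There,
$x\mapsto(x_1,\dots,x_{d-1},\dP(x))$ has a $C^1$ inverse $T(z,r)$. The
substitution $x=T(z,\beta+ts)$ turns the expression under the limit into
\[
\int_{\R^{d-1}}\int_\R
\Big(\frac{\chi f}{|\partial_d\dP|}\,\1\{w'<s\le w\}\Big)
\big(T(z,\beta+ts)\big)\,ds\,dz .
\]
By dominated convergence, its limit is the integral over $z$ of
$\chi f(w-w')_+/|\partial_d\dP|$ evaluated at $T(z,\beta)$. This equals
$\int\chi\,(w-w')_+\,d\mu$, because
$d\mathcal H^{d-1}=\|\nabla\dP\|\,|\partial_d\dP|^{-1}dz$ on $\Gamma$. Finally,
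\eqref{eq:layer} with constant $w$ and $w'$ gives \ref{H2}.
\end{proof}

\end{document}
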